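# The Nucleolus of Connectivity Games: Algorithms, a Dichotomy and a Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nucleolus of the vertex Connectivity Game (CG) of Bachrach, Porat and Rosenschein, in which agents own vertices of a network and a coalition wins if it links a set of *primary* vertices. Payoffs are nonnegative throughout.

We prove that in every monotone cooperative game, any $(\max,+)$ circuit for the maximal excess yields the nucleolus in time polynomial in the size of the circuit and the number of agents. The circuit may charge an agent several times, as Steiner tree algorithms do. For CGs with $k$ primary vertices this gives the nucleolus in time $3^k|V|^{O(1)}$. We then classify all minor-closed classes of networks. If a class omits some planar network, its nucleolus can be computed in polynomial time. Otherwise, even finding a point of the least core is NP-hard under Turing reductions.

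Finally, we confirm a conjecture of Bachrach et al. We give a class of CGs, not closed under minors, in which the $\epsilon$-core and least core are tractable and the nucleolus is NP-hard.

## 1. Introduction

Agents who produce something together must agree on how to divide it. The core (Gillies, 1953) describes the divisions that no group would reject, but it is often empty. The least core (Shapley & Shubik, 1966) always exists, but may leave the division largely undetermined. The nucleolus (Schmeidler, 1969) refines it to a single point, and much of computational cooperative game theory asks when that point can be found efficiently (Chalkiadakis, Elkind, & Wooldridge, 2012).

Suppose that independent operators own the servers of a network, and are paid jointly for keeping certain important servers in contact. Bachrach, Porat, and Rosenschein (2013) modeled this as the Connectivity Game. Its core is empty whenever no single operator is indispensable, so any network built with redundancy calls for the finer solutions.

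### 1.1 Key Questions and Main Results

Bachrach et al. showed that testing $\epsilon$-core membership is coNP-complete in general, and solved the game on trees. They asked which other networks are tractable, and how the nucleolus could be computed. They also conjectured, in their footnote 14, that some restricted domain has an easy $\epsilon$-core or least core and a hard nucleolus. We address all three points.

Finding a coalition of maximal excess in a CG is a node-weighted Steiner tree problem. The nucleolus needs more: the best coalition *outside a given linear subspace*. Könemann and Toth (2020) obtain it from dynamic programs whose solutions represent coalitions exactly. The standard Steiner tree programs are not of this kind, as they combine partial trees that may overlap. An overlap never helps the optimum, but it can make a solution appear to leave a subspace when its underlying coalition does not.

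Our main observation is that such false solutions are harmless *inside the least core*, where each is dominated by a real coalition. This holds in every monotone game. It turns any $(\max,+)$ circuit for the maximal excess into an algorithm for the nucleolus (Theorem 1). In particular, the nucleolus of a CG is fixed-parameter tractable in the number of primary vertices (Theorem 2).

We next build such circuits for all networks that exclude a fixed planar network as a minor, using a structure theorem of Protopapas, Thilikos, and Wiederrecht (2025). Planar networks themselves are hard, so we obtain a dichotomy for minor-closed classes (Theorem 4). Unless P = NP, the least core and the nucleolus are tractable on exactly the same such classes. The conjectured separation nevertheless occurs in a class that is not minor-closed (Theorem 5).

Section 2 gives the definitions. Section 3.1 proves the general theorem on circuits, Section 3.2 the dichotomy, and Section 3.3 the separation. Section 4 discusses related work, and Section 5 concludes.

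## 2. Preliminaries

A game consists of a set $I$ of $n$ agents and a function $v:2^I\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if $v(C)\le v(C')$ whenever $C\subseteq C'$. An *imputation* is a vector $p\in\mathbb R^I_{\ge0}$ with $p(I)=v(I)$, where $p(C)=\sum_{i\in C}p_i$. We write $\mathbf 1_C$ for the incidence vector of $C$, and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$.

**Definition 1.** *For $p\ge0$, the excess of $C$ is $e_p(C)=v(C)-p(C)$, and the maximal excess is $e_{\max}(p)=\max_{C\subseteq I}e_p(C)\geq 0$. The $\epsilon$-core is the set of imputations with $e_{\max}(p)\le\epsilon$. The least core $P_1$ is the set of imputations minimizing $e_{\max}$, and $\epsilon_1$ is the minimum.*

**Definition 2.** *The nucleolus is the imputation that lexicographically minimizes the list of all excesses, sorted from largest to smallest.*

The nucleolus exists and is unique (Schmeidler, 1969). If $v(\{i\})=0$ for all $i$, as in all our hardness proofs, our imputations are exactly the individually rational ones. In any monotone game, Definition 2 agrees with the prenucleolus, since the latter is nonnegative (Peleg & Sudhölter, 2007).

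We use the ellipsoid method in the following form (Grötschel, Lovász, & Schrijver, 1988, Sections 6.4–6.5). Suppose a polyhedron in $\mathbb R^m$ is defined by inequalities of encoding length at most $\varphi$ each, and has a separation oracle. Then one can test emptiness, optimize a linear function and find the affine hull, with time and oracle calls polynomial in $m$ and $\varphi$.

### 2.1 Connectivity Games

**Definition 3.** *A domain is a graph $G=\langle V,E\rangle$ whose vertices are partitioned into primary vertices $V_p$, backbone vertices $V_b$ and standard vertices $V_s$. The agents of its CG are $I=V_s$. A coalition $C$ wins, and has value 1, if $V_p$ lies in one component of $G[C\cup V_p\cup V_b]$. Otherwise it has value 0.*

When solving a CG we assume that $I$ wins and $\emptyset$ loses. We put $p_u=0$ for $u\notin V_s$, and denote by $c(p)$ the least value of $p(C)$ over winning coalitions. Equivalently, $c(p)$ is the least value of $p(V(T))$ over trees $T\subseteq G$ containing $V_p$. For $p\ge0$ we have

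$$e_{\max}(p)=\max\{0,\,1-c(p)\}.\tag{1}$$

**Definition 4.** *A minor of a domain is obtained by repeatedly deleting a vertex or edge, turning a vertex into a backbone vertex, or contracting an edge that has a backbone end. The contracted vertex takes the type of the other end. A class is minor-closed if it contains all minors of its members.*

**Definition 5.** *$\epsilon$-CORE-MEMBERSHIP (ECM): given a domain, an imputation and $\epsilon$, decide whether the imputation is in the $\epsilon$-core. LEAST-CORE: given a domain, find an imputation in its least core. NUCLEOLUS: given a domain, find its nucleolus.*

## 3. The Nucleolus Of The Connectivity Game

We begin with arbitrary monotone games, and then specialize to networks.

### 3.1 From Dynamic Programs To The Nucleolus

A dynamic program that only adds and takes maxima can be written as a circuit.

**Definition 6.** *A $(\max,+)$ circuit has input gates labeled by an integer or by $-p_i$ for an agent $i$. Every other gate takes the maximum or the sum of two earlier gates. It is an excess circuit for a game if its output equals $e_{\max}(p)$ for all $p\ge0$.*

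A *term* is a pair $(a,y)\in\mathbb Z\times\mathbb Z_{\ge0}^I$, with value $a-p\cdot y$. Each input gate has one term, $(a,0)$ or $(0,\mathbf 1_i)$. A maximum gate has the terms of both its predecessors. A sum gate has all sums of one term from each. Every gate thus computes the largest value of its terms.

Fix a monotone game and an excess circuit, and let $\mathcal A$ be the finite set of terms of the output. Call a coalition *lean* if all its proper subsets have smaller value. Every coalition contains a lean coalition of the same value.

**Lemma 1.** *If $(a,y)\in\mathcal A$, then $a\le v(\operatorname{supp}y)$. If $C$ is lean, then $(v(C),\mathbf 1_C)\in\mathcal A$.*

*Proof.* Let $M$ exceed $v(I)$ and all the constants $a$ in $\mathcal A$. Given $C$, let $p$ equal $\delta\ge0$ on $C$ and $M$ elsewhere.

For the first claim take $C=\operatorname{supp}y$ and $\delta=0$. The term has value $a$, and $e_{\max}(p)=v(C)$.

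Now let $C$ be lean. For all small $\delta>0$ we have $e_{\max}(p)=v(C)-\delta|C|\ge0$. A term attaining this value has support in $C$. Since $\mathcal A$ is finite, one term $(a,y)$ attains it for two values of $\delta$. Hence $a=v(C)$ and $\sum_i y_i=|C|$. The first claim and leanness give $\operatorname{supp}y=C$, so $y=\mathbf 1_C$. □

**Lemma 2.** *For each agent $i$ there is a coalition $T_i$ with $i\notin T_i$ and $e_p(T_i)=\epsilon_1$ for all $p\in P_1$.*

*Proof.* If $\epsilon_1=0$, take $T_i=\emptyset$. Otherwise, the minimax theorem gives a distribution on coalitions whose expected excess is at least $\epsilon_1$ at every imputation. Each coalition in its support has excess exactly $\epsilon_1$ throughout $P_1$. If they all contained $i$, paying all of $v(I)$ to $i$ would make their excesses at most $0<\epsilon_1$, a contradiction. □

The next lemma shows that terms can replace coalitions once we are inside the least core.

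**Lemma 3.** *Let $L\ne\mathbb R^I$ be a linear subspace containing every $y$ for which $p\cdot y$ is constant on $P_1$. Then for all $p\in P_1$,*

$$\max_{C:\ \mathbf 1_C\notin L}e_p(C)=\max\Big\{\max_{(a,y)\in\mathcal A:\ y\notin L}(a-p\cdot y),\ \max_{i:\ \mathbf 1_i\notin L}(\epsilon_1-p_i)\Big\}.$$

*Proof.* Suppose $\mathbf 1_C\notin L$, and take a lean $C'\subseteq C$ of the same value. If $\mathbf 1_{C'}\notin L$, the term $(v(C'),\mathbf 1_{C'})$ appears on the right and has value at least $e_p(C)$. Otherwise some $i\in C\setminus C'$ has $\mathbf 1_i\notin L$, and $e_p(C)\le e_p(C')-p_i\le\epsilon_1-p_i$. So the left side is at most the right side.

Conversely, suppose $\mathbf 1_i\notin L$. By Lemma 2, $\mathbf 1_{T_i}\in L$, so the incidence vector of $T_i\cup\{i\}$ is outside $L$. By monotonicity, this coalition has excess at least $\epsilon_1-p_i$.

Finally, take $(a,y)\in\mathcal A$ with $y\notin L$, and let $C=\operatorname{supp}y$. If $\mathbf 1_C\notin L$, Lemma 1 gives $a-p\cdot y\le e_p(C)$. Otherwise $y-\mathbf 1_C\notin L$, so some $i$ has $y_i\ge2$ and $\mathbf 1_i\notin L$. Then $a-p\cdot y\le e_p(C)-p_i\le\epsilon_1-p_i$, which we have already bounded by the left side. □

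**Lemma 4.** *Given $p$ and a subspace $L$, one pass through the circuit, storing at most two terms per gate, finds a term of largest value in $\mathcal A$ with $y\notin L$, or shows that there is none.*

*Proof.* Say that a set of terms of a gate *represents* the gate if the following holds for every coset $K$ of $L$. Whenever the gate has a term with vector outside $K$, the set has a term with vector outside $K$ and at least the same value.

A representing set can be pruned to two terms: a best one, and a best one among those whose vector lies in a different coset from the first. At a maximum gate, the union of the predecessors' sets is representing. At a sum gate, their pairwise sums are representing. Indeed, suppose $y_1+y_2\notin K$. Replace the first summand by a stored term with vector $y_1'\notin K-y_2$. Then replace the second by a stored term with vector $y_2'\notin K-y_1'$. Neither step lowers the value. At the output we take $K=L$. □

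**Theorem 1.** *Given an excess circuit for a monotone game, with $s$ gates, depth $d$ and constants of at most $b$ bits, the nucleolus can be computed in time $s\,(n+d+b)^{O(1)}$.*

*Proof.* We follow the scheme of Maschler, Peleg, and Shapley (1979). For $j\ge2$, let $L_j$ consist of the vectors $y$ for which $p\cdot y$ is constant on $P_{j-1}$. If $P_{j-1}$ is not a single point, let $P_j$ be the set of minimizers over $P_{j-1}$ of $\max\{e_p(C):\mathbf 1_C\notin L_j\}$, and let $\epsilon_j$ be the minimum.

The remaining coalitions have constant excess on $P_{j-1}$, so by induction every $P_j$ contains the nucleolus. Some coalition outside $L_j$ has excess $\epsilon_j$ throughout $P_j$, since otherwise averaging points of $P_j$ would lower the minimum. Thus $\dim P_j<\dim P_{j-1}$, and we reach the nucleolus in at most $n$ rounds.

We obtain $v(I)$ as $e_{\max}(0)$. Let $Q_j$ be the polyhedron of tuples $(p,\eta_1,\dots,\eta_j)$ in which $p$ is an imputation and

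$$\begin{aligned}
a-p\cdot y&\le\eta_1&&\text{for }(a,y)\in\mathcal A,\\
a-p\cdot y&\le\eta_l&&\text{for }2\le l\le j,\ (a,y)\in\mathcal A,\ y\notin L_l,\\
\eta_1-p_i&\le\eta_l&&\text{for }2\le l\le j,\ \mathbf 1_i\notin L_l.
\end{aligned}$$

By Lemma 3, minimizing $\eta_1,\dots,\eta_j$ in turn selects the face $P_j\times\{(\epsilon_1,\dots,\epsilon_j)\}$. Evaluating the circuit and applying Lemma 4 gives a separation oracle for $Q_j$.

Every coefficient has $O(d+b+1)$ bits, regardless of $j$. The selected face is a polytope whose vertices are vertices of $Q_j$. Hence the numbers $\epsilon_l$, and the reduced echelon basis of $L_{j+1}$, have length bounded by one polynomial in $n+d+b$ in all rounds. The ellipsoid method finds them with $(n+d+b)^{O(1)}$ oracle calls, each taking time $s\,(n+d+b)^{O(1)}$. □

#### 3.1.1 CGs With Few Primary Vertices

By (1), a recurrence that computes $c(p)$ from minima and sums becomes an excess circuit after a change of sign.

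**Theorem 2.** *The nucleolus of a CG with $k$ primary vertices can be computed in time $3^k|V|^{O(1)}$.*

*Proof.* We use the recurrence of Dreyfus and Wagner (1971). Keep a value $f(X,u)$ for each nonempty $X\subseteq V_p$ and $u\in V$. Initially $f(\{x\},x)=0$ and all other values are infinite. In each round, replace $f(X,u)$ by the minimum of itself and

$$f(X,u')+p_{u'}\quad(uu'\in E),\qquad f(X',u)+f(X\setminus X',u)\quad(\emptyset\ne X'\subsetneq X).$$

Every finite value $f(X,u)$ is at least $p(S\setminus\{u\})$ for some connected set $S\supseteq X\cup\{u\}$. Conversely, let $T$ be a tree with $m$ edges containing $X\cup\{u\}$. Then $f(X,u)\le p(V(T)\setminus\{u\})$ after $m+|X|$ rounds. This follows by induction: discard the branches at $u$ that miss $X$, and then either split $T$ at $u$ or move along its only edge at $u$.

So for any $r\in V_p$ we have $f(V_p,r)=c(p)$ after $2|V|$ rounds. Which entries are infinite does not depend on $p$, so these can be omitted. The resulting circuit has $3^k|V|^{O(1)}$ gates and polynomial depth, and Theorem 1 applies. □

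### 3.2 Minor-Closed Classes Of CGs

We now allow any number of primary vertices and restrict the network instead. We first show that planar domains are hard, and then that they are the only obstacle.

#### 3.2.1 Hardness In Planar CGs

**Theorem 3.** *On planar domains, ECM is coNP-complete, and LEAST-CORE and NUCLEOLUS are NP-hard under Turing reductions.*

*Proof.* Let $H$ be a connected planar graph with $m$ edges and at least three terminals, and let $K<m$. Let $\mathrm{OPT}$ be the least number of edges in a Steiner tree, that is, a tree containing all terminals. Deciding whether $\mathrm{OPT}\le K$ is NP-complete (Garey & Johnson, 1977).

Given a positive integer $u_f$ for each edge $f$, replace $f$ by $u_f$ parallel paths of length two with standard middle vertices. Make the terminals primary and the other vertices of $H$ backbone. Call this planar domain $\Gamma(u)$. When all $u_f=1$, the equal imputation is in the $(1-\frac{K+1}{m})$-core exactly when $\mathrm{OPT}>K$. A violating coalition certifies non-membership, so ECM is coNP-complete.

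Now suppose we can solve LEAST-CORE on planar domains. Put $M=m+1$. Form $\Gamma^+(u)$ by adding a primary vertex, joined to one terminal by $M$ further paths of length two with standard middle vertices. Compute a least-core imputation $p$, which maximizes $c(p)$. Let $\ell_f$ be the least payoff among the agents replacing $f$, and $\ell_0$ the least among the $M$ new agents. Write $\ell=(\ell_f)_f$. Then

$$c(p)=\ell_0+\min_T\ell(T),\qquad M\ell_0+\ell\cdot u\le1,$$

where $T$ ranges over the edge sets of Steiner trees.

Dividing the reward equally among the new agents shows that $c(p)\ge1/M$. Therefore

$$\ell(T)\ge\ell\cdot u/M\quad\text{for every }T.\tag{2}$$

Dividing it equally among the other agents shows that $c(p)\ge\mathrm{OPT}/\sum_fu_f$. Therefore

$$\ell=0\ \Longrightarrow\ \mathrm{OPT}\le\textstyle\sum_fu_f/M.\tag{3}$$

Let $Q$ be the convex hull of the incidence vectors of Steiner trees with at most $K$ edges. Being a 0/1 polytope, it is defined by inequalities of polynomial length. We test whether $Q$ is empty by the ellipsoid method.

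A query point $x$ that violates $x\ge0$ or $\sum_fx_f\le K$ is separated directly. For any other query, put $u_f=\lfloor Mx_f\rfloor+1$ and compute $\ell$. Since $\sum_fu_f\le MK+m$, the domain has polynomial size. If $\ell=0$, then (3) gives $\mathrm{OPT}<K+1$, and we stop with the answer yes. If $\ell\ne0$, then (2) gives $\ell(T)>\ell\cdot x$ for all $T$, so $\ell$ separates $x$ from $Q$.

This decides whether $\mathrm{OPT}\le K$. The nucleolus lies in the least core, so NUCLEOLUS is hard as well. □

#### 3.2.2 CGs That Exclude A Planar Minor

Theorem 2 considers all subsets of $V_p$. We will reduce these to a polynomial family, chosen independently of $p$ by means of an auxiliary graph.

**Definition 7.** *A $(w,\lambda)$-guide for a domain is a graph $W$ containing $V_p$, possibly with vertices and edges outside $G$, such that:*

- *(G1) $T\cup W$ has treewidth less than $w$ for every tree $T\subseteq G$ containing $V_p$;*
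- *(G2) deleting at most $w+1$ vertices from $W$ leaves at most $\lambda$ components.*

**Lemma 5.** *For fixed $w$ and $\lambda$, an excess circuit can be built in polynomial time from a domain and a $(w,\lambda)$-guide.*

*Proof.* Let $\mathcal X$ consist of the sets $V_p\cap(B\cup Y)$, where $B\subseteq V(W)$ has at most $w+1$ vertices and $Y$ is a union of components of $W-B$. By (G2), $\mathcal X$ has polynomial size.

Fix $r\in V_p$. A *state* is a triple $(X,B,\pi)$ with $X\in\mathcal X$, $r\in B\subseteq V$, $|B|\le w+1$, and $\pi$ a partition of $B$. A set $S\subseteq V$ *realizes* the state if, in $G[S\cup B]$, each block of $\pi$ lies in one component and each vertex of $X$ lies in a component meeting $B$. We derive states by three rules, used only when the result is a state.

1. A state realized by $\emptyset$ has cost 0.
2. From $(X_1,B_1,\pi_1)$ and $(X_2,B_2,\pi_2)$, derive $(X_1\cup X_2,B_1\cup B_2,\pi)$ and add their costs. Here $\pi$ is obtained by repeatedly merging intersecting blocks of $\pi_1$ and $\pi_2$.
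3. If $u\in B\setminus\{r\}$ and $\{u\}$ is not a block, remove $u$ from $B$ and $\pi$, and add $p_u$ to the cost.

By induction, a derived state is realized by a set whose total payoff is at most the cost of the derivation. So every derivation of the *goal* $(V_p,\{r\},\{\{r\}\})$ costs at least $c(p)$.

For the converse, let $T$ be a tree attaining $c(p)$. By (G1), $T\cup W$ has a nice tree decomposition with bags of size at most $w$. Its root and leaves have empty bags, and each non-leaf node introduces a vertex, forgets a vertex, or joins two equal bags. Add $r$ to every bag. For a node $t$ with bag $B_t$, let $V_t$ be the union of the bags in its subtree. Assign it the triple

$$(V_p\cap V_t,\ B_t\cap V(T),\ \pi_t),$$

where $\pi_t$ is the partition given by the components of $T[V_t]$. Each component of $W-B_t$ lies inside $V_t$ or avoids it, so this triple is a state.

Leaves follow from rule 1 and joins from rule 2. Introducing or forgetting $r$, or a vertex outside $T$, changes nothing. To introduce another vertex of $T$, apply rule 2 with the state on $V_p\cap B_t$ and $B_t\cap V(T)$ given by the components of $T[B_t]$, which has cost 0. To forget a vertex $u\ne r$ of $T$, apply rule 3. This is allowed because the path in $T$ from $u$ to $r$ stays in $V_t$ until it first meets $B_t$. Each such $u$ is forgotten once, so the goal is derived at cost $c(p)$.

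Let $N$ be the number of states. Costs are nonnegative, so some cheapest derivation repeats no state along a branch. Thus $N$ rounds of applying all rules and taking minima compute $c(p)$, for every $p\ge0$. By (1) this gives an excess circuit. □

To construct guides we need some structure theory. A *rooted $g$-grid* is a family of disjoint connected vertex sets, each containing a primary vertex, that form a minor model of the $g\times g$ grid.

In a tree decomposition with bags $\beta(t)$, the *adhesion sets* are the intersections of adjacent bags. The *torso* at $t$ is $G[\beta(t)]$ with each adhesion set at $t$ made into a clique. A vertex of this torso is *marked* if it is primary, or if it lies in $\beta(t)\cap\beta(t')$ for a neighbor $t'$ whose side of the decomposition contains a primary vertex outside $\beta(t)$.

A graph is *$h$-nearly embedded* if deleting a set of at most $h$ *apex* vertices leaves $G_0\cup G_1\cup\dots\cup G_l$, with $l\le h$, as follows. The graph $G_0$ is embedded in a surface of Euler genus at most $h$. The *vortices* $G_1,\dots,G_l$ are pairwise disjoint. Each meets $G_0$ in its *boundary* vertices $u_1,\dots,u_m$, which lie in this order around a face of its own. Each has a path decomposition $Y_1,\dots,Y_m$ with $u_j\in Y_j$ and $|Y_j|\le h$.

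**Proposition 1** (Protopapas et al., 2025, Theorem 1.4 with one color). *For every $g$ there are an $h$ and a polynomial algorithm that, given a domain with no rooted $g$-grid, finds a tree decomposition with adhesion sets of size at most $h$, and for each node $t$ one of the following outcomes:*

- *(a) $t$ is a leaf, and all primary vertices of $\beta(t)$ are in the neighboring bag;*
- *(b) an $h$-near embedding of the torso at $t$, in which every marked vertex is an apex or lies in a vortex.*

We also need a treewidth bound for surfaces. Below, $N[Z]$ denotes $Z$ together with its neighbors.

**Lemma 6.** *Let $H$ have Euler genus at most $h$, and let $Z$ be a set of at most $h$ vertices such that $H-N[Z]$ is a forest. Then $H$ has treewidth $O(h^2)$.*

*Proof.* We may assume that $H$ is connected, is not a tree, and is cellularly embedded. The boundary of every face then contains a cycle. Otherwise the boundary would be a tree with both sides of each edge on that face. It would include every edge at each of its vertices, and so be all of $H$.

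Thus every face meets $N[Z]$. Add a vertex inside each face, adjacent to all vertices of that face. Every vertex is now within distance 3 of $Z$. A shortest path has at most seven vertices within distance 3 of any given vertex, so the diameter is below $7h$. A graph of Euler genus $\gamma$ and diameter $\rho$ has treewidth $O((\gamma+1)\rho)$ (Eppstein, 2000; Dujmović, Morin, & Wood, 2017). □

**Lemma 7.** *For every $g$ there are $w$ and $\lambda$ such that a $(w,\lambda)$-guide can be found in polynomial time for any domain with no rooted $g$-grid.*

*Proof.* Apply Proposition 1. If $|V_p|\le h$, the edgeless graph on $V_p$ is a guide. Otherwise some node has outcome (b), and we root the decomposition there. Let $\alpha_t$ be the adhesion set between $t$ and its parent, empty at the root.

Call $t$ *active* if its subtree contains the topmost bag of some primary vertex. The active nodes form a subtree containing the root, and all have outcome (b). For active $t$, let $U_t$ consist of $\alpha_t$ and the apex and vortex vertices at $t$. By the definition of marking, $U_t$ contains $V_p\cap\beta(t)$ and the adhesion sets between $t$ and all its active neighbors.

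While two active siblings $s,s'$ have $\alpha_s=\alpha_{s'}$, make $s'$ a child of $s$. The result is still a tree decomposition, with the same torsos, and the sets $U_t$ keep the property just stated. Each step increases the sum of the depths, so there are polynomially many steps. We may therefore assume that active siblings have distinct adhesion sets.

The vertices of $W$ are the sets $U_t$ and a new vertex $z_t$, over all active $t$. For each active $t$ we add the following edges:

- in each vortex, the path $u_1\dots u_m$ and the edges from each $u_j$ to the rest of $Y_j$;
- all edges within $\alpha_t$;
- the edges from $z_t$ to $U_t$, and to $z_s$ for each active child $s$.

*Proof of (G1).* Let $T\subseteq G$ be a tree containing $V_p$, rooted at a primary vertex. Let $V^*\supseteq V_p$ be the union of the active bags. For each component $K$ of $T-V^*$, its set $N_K$ of neighbors in $T$ lies in $\alpha_s$ for some inactive child $s$ of an active node. Let $T^*$ be $T[V^*]$ with each $N_K$ made into a clique.

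Gluing graphs along cliques does not increase the largest of their treewidths. Since $K$ is a tree and $|N_K|\le h$, the piece on $K\cup N_K$ has treewidth at most $h+1$. So it suffices to bound the treewidth of $T^*\cup W$.

We first note that $T^*$ is nearly a forest. The set $N_K$ consists of the parent of $K$ and the set $Q_K$ of vertices outside $K$ whose parent is in $K$. The sets $Q_K$ are disjoint. Partition $V(T^*)$ into *classes*: the nonempty sets $Q_K$, and singletons for the other vertices. Each class is a clique of size at most $h$. Assign to $Q_K$ the parent of $K$, and to each remaining non-root class its parent in $T$. Every edge between classes joins a class to its assigned vertex, which is closer to the root than any member of that class. Hence contracting the classes gives a forest.

Next, $T^*\cup W$ has a tree decomposition over the active nodes. The bag at $t$ consists of its vertices in $\beta(t)$, together with $z_t$ and the $z$-vertex of the parent. The adhesion sets are cliques of $W$, so we may treat each bag separately. Remove the $z$-vertices, the apex vertices and $\alpha_t$, at most $2h+2$ vertices in all. Let $J$ be the graph induced on the rest of the bag. An edge that also lies in another bag lies in an adhesion set at $t$. So every edge of $J$ is a torso edge, or one of the edges added above for a vortex of $t$.

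Put $O=V(J)\setminus U_t$. No vertex of $O$ is in $W$, since $U_t$ contains the adhesion sets toward all other active nodes. Hence $J[O]=T^*[O]$, and this is a subgraph of the embedded graph $G_0$ at $t$.

Form $H$ from $J\cap G_0$ by adding, for each vortex, its boundary path and a new hub adjacent to all its boundary vertices. These can be drawn in the face of the vortex, so $H$ has Euler genus at most $h$. If $Z$ is the set of hubs, then $H-N[Z]=T^*[O]$. Contract the intersection of each class with $O$. Lemma 6 applies to the result, and undoing the contractions shows that $H$ has treewidth $O(h^3)$.

In a tree decomposition of $H$, replace each boundary vertex $u_j$ by $Y_j$. Every vortex vertex occurs in an interval of the sets $Y_j$, and consecutive boundary vertices are adjacent in $H$, so its bags form a subtree. All edges of $J$ are covered. Thus $J$ has treewidth $O(h^4)$, and (G1) holds with $w=O(h^4)$.

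*Proof of (G2).* Delete a set $B$ of $b\le w+1$ vertices. Call $t$ *hit* if $z_t\in B$, so at most $b$ nodes are hit.

Consider a hit node $t$. In each vortex the boundary path breaks into at most $b+1$ pieces. A surviving vortex vertex attached to none of them lies in some $Y_j$ with $u_j\in B$. So $U_t\setminus B$ meets at most $\lambda_0=2h+h(b+1+bh)$ components.

The active nodes that are not hit form subtrees. Within each, all the $z$-vertices and the sets $U_s\setminus B$ lie in one component. The top node $s$ of such a subtree is the root or a child of a hit node $t$. In the latter case, if $\alpha_s\not\subseteq B$, the component meets $U_t$ and has been counted. At most $2^b$ active children of $t$ have $\alpha_s\subseteq B$, because their adhesion sets are distinct. In total there are at most $1+b(\lambda_0+2^b)$ components. □

**Theorem 4.** *Let $\mathcal C$ be a minor-closed class of domains.*

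1. *If some planar domain is not in $\mathcal C$, then ECM, LEAST-CORE and NUCLEOLUS are solvable on $\mathcal C$ in polynomial time, with an exponent depending on $\mathcal C$.*
2. *Otherwise, ECM is coNP-complete on $\mathcal C$, and the other two problems are NP-hard under Turing reductions.*

*Proof.* The second part is Theorem 3. For the first, let $\Gamma_0\notin\mathcal C$ be planar. Its graph is a minor of the $g\times g$ grid for some $g$ (Robertson & Seymour, 1986).

Given a domain in $\mathcal C$, contract all edges with no standard end, making a merged vertex primary if either end was. This leaves the game unchanged. It produces a minor, since one of two primary ends can first be made backbone. Every edge now has a standard end.

Suppose the result had a rooted $2g$-grid. Merging its sets in $2\times2$ blocks gives a $g\times g$ grid model in which each set contains both a primary and a standard vertex. The graph of $\Gamma_0$ then has a model with the same property. In each set of that model keep one vertex of the required type, make all the others backbone, and contract the set. (If the required type is backbone, convert all vertices.) Deleting what is left over yields $\Gamma_0$, a contradiction.

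Lemmas 7 and 5 therefore give an excess circuit in polynomial time. Evaluating it solves ECM, and Theorem 1 gives the nucleolus. □

The tractable classes include domains of bounded treewidth, and planar domains whose primary vertices lie on a bounded number of faces. Our algorithms also allow servers to have operating costs, which the basic model excludes.

**Corollary 1.** *Let the reward be an integer $\rho>0$, and let each agent have an integer cost $\gamma_i\ge0$, all given in binary. Let $v(C)$ be the maximum of 0 and the values $\rho-\gamma(C')$ over winning $C'\subseteq C$. Theorem 2 and the first part of Theorem 4 hold for this game, with an extra factor polynomial in the length of these numbers.*

*Proof.* The game is monotone and $e_{\max}(p)=\max\{0,\rho-c(p+\gamma)\}$. Use the same recurrences with $p_i+\gamma_i$ in place of $p_i$. □

### 3.3 An Easy Least Core With A Hard Nucleolus

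We now construct the separation conjectured by Bachrach et al. We hide the satisfying assignments of a formula among the winning coalitions. For any payoff vector, at most one assignment has to be tested to find the maximal excess. The nucleolus, however, depends on whether any satisfying assignment exists.

Let $\phi$ be a 3-CNF formula on $x_1,\dots,x_m$, with $m\ge2$. Add variables $x_1',\dots,x_m'$ and $s$. In an assignment, position $i$ is *up* if $(x_i,x_i')=(1,0)$, *down* if $(x_i,x_i')=(0,1)$, and *level* otherwise. An assignment is *valid* if it has one of four types.

| Type | $s$ | Positions |
|---|---|---|
| 1 | 1 | one down, all others level |
| 2 | 0 | one up, all others level |
| 3 | 1 | one up, all others level |
| 4 | 1 | all level, and $\phi(x)$ holds |

Validity is expressed by the following constraints:

- for each pair of positions, four clauses that forbid both to be non-level;
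- either $s=1$ or some position is up;
- for each clause of $\phi$, either the clause holds or some position is up or down.

Number these constraints $1,\dots,q$. Each is a disjunction of conjunctions $\ell\wedge\ell'$ of two literals, where we allow $\ell=\ell'$.

The domain $\Gamma_\phi$ has primary vertices $t_0,\dots,t_q$. For each literal $\ell$ it has a group $K_\ell=\{u_{\ell,0},\dots,u_{\ell,q}\}$ of standard vertices, with $u_{\ell,j}$ adjacent to $t_j$. For each conjunction $\ell\wedge\ell'$ in constraint $j$, we join $u_{\ell,j}$ to $u_{\ell',0}$. Finally, for each variable $z$ and each pair in $K_z\times K_{\neg z}$, we add a primary *tie* vertex adjacent to just that pair. The vertex names are part of the instance.

There are $n=2(2m+1)(q+1)$ agents. For an assignment $\sigma$, let $K(\sigma)$ be the union of the groups of its true literals.

**Lemma 8.** *A coalition wins in $\Gamma_\phi$ exactly when it equals $K(\sigma)$ for a valid $\sigma$, or strictly contains $K(\sigma)$ for some $\sigma$.*

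*Proof.* A winning coalition contains a neighbor of every tie vertex. For each variable $z$ it therefore contains all of $K_z$ or all of $K_{\neg z}$, so it contains some $K(\sigma)$. Any coalition containing some $K(\sigma)$ wins exactly when it connects $t_0,\dots,t_q$.

For $K(\sigma)$ itself, the tie vertices are leaves. Call $t_j$, together with the chosen agents $u_{\ell,j}$, layer $j$. Edges between layers only join a layer $j\ge1$ to layer 0, and such an edge is present exactly when constraint $j$ holds. So $K(\sigma)$ wins exactly when $\sigma$ is valid.

An additional agent belongs to $K_\ell$ for a false literal $\ell$. Tie vertices join it to every member of $K_{\neg\ell}$, and hence to every $t_j$. □

**Theorem 5.** *On the class of domains $\Gamma_\phi$, a coalition of maximal excess can be found in polynomial time for every $p\ge0$, and ECM and LEAST-CORE are solvable in polynomial time. NUCLEOLUS is NP-hard on this class.*

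*Proof.* We first find a cheapest winning coalition. For each agent $u$, the cheapest coalition $K(\sigma)\cup\{u\}$ with $u\notin K(\sigma)$ is found by choosing the other variables independently. For types 1–3, we try each choice of the non-level position and choose the other positions independently.

For type 4, let $\sigma^*$ have $s=1$ and a cheaper of the two level patterns at every position. Any other assignment $\sigma$ of type 4 uses, at some position, the level pattern that costs at least as much as the other. The costs of up and down at that position have the same sum as the costs of the two level patterns. So one of them costs no more than the pattern of $\sigma$, and switching to it gives type 1 or 3. Hence $\sigma^*$ is the only candidate of type 4 that we must test. This computes a cheapest winning coalition, and by (1) it solves the maximal excess problem and ECM.

The complement of a coalition of type 1 has type 2, and conversely. So $c(p)\le1/2$ for every imputation, and the equal imputation attains this bound. The least core thus consists of the imputations paying every winning coalition at least $1/2$. In particular, the equal imputation solves LEAST-CORE.

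Now let $p$ be in the least core. For each variable $z$ put $d_z=\frac12(p(K_z)-p(K_{\neg z}))$. Then

$$p(K(\sigma))=\tfrac12+\sum_{z\text{ true}}d_z-\sum_{z\text{ false}}d_z.$$

Coalitions of types 1 and 2 are paid exactly $1/2$. Switching a level position $i$ in a type 1 assignment gives $d_{x_i}+d_{x_i'}=0$. Taking position $i$ down then gives $d_s=2d_{x_i}$. So for some $\delta$,

$$d_{x_i}=\delta,\qquad d_{x_i'}=-\delta,\qquad d_s=2\delta.\tag{4}$$

Type 3 is paid $\frac12+4\delta$, so $\delta\ge0$. Type 4 is paid $\frac12+2\delta$. Put $\kappa=2$ if $\phi$ is satisfiable and $\kappa=4$ otherwise.

Let $\tau(p)$ be the least value of $p(C)-\frac12$ over winning coalitions not of type 1 or 2. Types 1 and 2 have constant excess on the least core. The largest excess of any other coalition is $\frac12-\tau(p)$, since winning coalitions have nonnegative excess and losing ones do not have positive excess. Hence the nucleolus maximizes $\tau$ over the least core.

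Let $\sigma_0$ have $s=0$ and all positions down, and put $D=2m+2$. By (4), $p(K(\sigma_0))=\frac12-D\delta$. The other $n/2$ agents share $\frac12+D\delta$, so one of them gets at most $(1+2D\delta)/n$. Adding that agent to $K(\sigma_0)$ gives a winning coalition. Together with types 3 and 4, this shows that

$$\tau(p)\le\min\Big\{\kappa\delta,\ \frac{1-(n-2)D\delta}{n}\Big\}.$$

The first expression increases with $\delta$ and the second decreases. They meet at

$$\delta^*=\frac1{\kappa n+(n-2)D}.$$

Thus $\tau(p)\le\kappa\delta^*$, and equality requires $\delta=\delta^*$.

It remains to attain this bound. Define the $d_z$ by (4) with $\delta=\delta^*$, so that $\sum_z|d_z|=D\delta^*$. Pay each agent outside $K(\sigma_0)$ the amount

$$b=(\kappa+D)\delta^*=\frac{1+2D\delta^*}{n}.$$

Pay each agent of $K(\sigma_0)$ belonging to variable $z$ the amount $b-2|d_z|/(q+1)$. These payoffs are nonnegative, satisfy (4), and sum to $nb-2D\delta^*=1$. Types 1 and 2 are paid $\frac12$, and all other valid assignments at least $\frac12+\kappa\delta^*$.

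Consider $K(\sigma)\cup\{u\}$ with $u\notin K(\sigma)$. If $u\notin K(\sigma_0)$, it is paid at least $\frac12-D\delta^*+b=\frac12+\kappa\delta^*$. If $u\in K(\sigma_0)$ belongs to variable $z$, then $\sigma$ differs from $\sigma_0$ at $z$. This adds $2|d_z|$, which covers the deduction from the payoff of $u$, so the same bound holds. By Lemma 8, this imputation is in the least core and has $\tau=\kappa\delta^*$.

The nucleolus therefore satisfies $p(K_s)-p(K_{\neg s})=4\delta^*$. This determines $\kappa$, and so decides whether $\phi$ is satisfiable. □

By Theorem 1, no polynomial algorithm builds excess circuits for this class unless P = NP. So the circuit in Theorem 1 cannot be replaced by an arbitrary efficient algorithm for the maximal excess, even for CGs.

## 4. Related Work

Section 4.1 discusses general methods for the nucleolus. Section 4.2 discusses network games and Steiner trees.

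### 4.1 Computing The Nucleolus

Faigle, Kern, and Kuipers (2001) showed that an efficient excess algorithm gives a point in both the least core and the prekernel. This is the nucleolus when there is only one such point.

The closest work to Theorem 1 is that of Könemann and Toth (2020), who build on Pashkovich's (2022) algorithm for weighted voting games. We follow their reduction to optimization outside a subspace. Their dynamic programs must map onto the incidence vectors of the coalitions and satisfy a "no common descendants" condition. Theorem 1 asks only that the output be correct. In exchange it assumes monotonicity, which they do not need. They also show that avoiding a subspace can make an easy optimization problem NP-hard, whereas Theorem 5 proves hardness of the nucleolus itself.

Several of our ingredients are familiar. Lemma 1 adapts a standard property of tropical circuits (Jukna, 2023). Lemma 2 is a form of the balancedness behind Kohlberg's (1971) criterion. Keeping two best solutions with different labels, as in Lemma 4, is a standard device for shortest nonzero walks. The new step is Lemma 3. The way Section 3.3 hides solutions is related to optimization with forbidden vertices (Angulo, Ahmed, Dey, & Kaibel, 2015).

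### 4.2 Network Games And Steiner Trees

Bachrach et al. (2013) identified the nucleolus of tree CGs. It is also computable in polynomial time when agents own edges and must span the whole graph (Aziz, Lachish, Paterson, & Savani, 2009). For games of connecting two vertices, Aziz and Sørensen (2011) computed the least core and Fang, Li, Shan, and Sun (2015) the nucleolus. Lu, Xiao, and Fang (2026) treat flow games with public arcs. These results rely on the structure of spanning trees, paths or flows, while Theorem 2 covers any fixed number of primary vertices.

The least core of a CG is dual to fractional Steiner tree packing. Jain, Mahdian, and Salavatipour (2003) related such packings to minimum Steiner trees through the ellipsoid method. Theorem 3 uses that idea with polynomially bounded capacities, and with an oracle that returns only an imputation.

Restricting the Dreyfus–Wagner recurrence to a small family of terminal sets goes back to Erickson, Monma, and Veinott (1987), for planar graphs with terminals on few faces. Groenland, Nederlof, and Koana (2024) extended it to terminals that avoid a rooted $K_4$ minor. Protopapas et al. (2025) conjectured that excluding a rooted grid suffices for a polynomial Steiner tree algorithm, and suggested treating vortices as faces. Lemmas 5–7 follow that suggestion and imply that statement. We prove them in full because the nucleolus requires a circuit, and a Steiner tree algorithm alone would not suffice. Gorsky, Protopapas, and Wiederrecht (2026) give polynomial bounds for the structure theorem.

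## 5. Conclusions

In monotone games, every $(\max,+)$ circuit for the maximal excess also gives the nucleolus. For connectivity games this yields a fixed-parameter algorithm in the number of primary vertices, and a polynomial algorithm for every minor-closed class that omits a planar domain. All other minor-closed classes are already hard for the least core. Outside minor-closed classes, the nucleolus can be NP-hard although the least core is easy.

Our algorithms use the ellipsoid method, and a combinatorial algorithm would be of interest even for three primary vertices. The class in Theorem 5 was built for the separation. It remains open whether a familiar graph class behaves in the same way.
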